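# The price of the ambient dimension in learning by Gaussians on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** On a fixed $d$-dimensional submanifold of $\mathbb R^n$, least square regression with a Gaussian kernel learns at a rate governed by $d$. We determine the worst-case rate when $n$ grows like a power of the sample size $m$, or is unrestricted. The manifolds have bounded volume and are locally graphs of bounded Lipschitz $k$ norm, $k>1$. The regression function is Lipschitz $s$ with $0<s\le k$, outputs are bounded, predictions are clipped, and the marginal distribution is arbitrary. If $s\le k-1$, a suitable Gaussian attains the minimax rate $m^{-2s/(2s+d)}$ in expectation, with no logarithmic factor and a constant independent of $n$. If $s>k-1$, the rate is $m^{-2s/(2s+D)+o(1)}$ for an explicit $D>d$ that depends on the growth of $n$. When $n$ is a small power of $m$, the required sample size is multiplied by $n^{\lceil s/(k-1)\rceil-1+o(1)}$. The lower bound holds for all variances and regularization parameters simultaneously, so no tuning rule avoids it. It uses manifolds and finitely supported marginals that depend on $m$.

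**Keywords** Learning theory · Gaussian kernels · Riemannian manifolds · Ambient dimension · Approximation · Lower bounds

**Mathematics Subject Classifications** 68T05 · 62G08 · 41A46

## 1 Introduction and main results

The manifold model is meant for data with very many coordinates and few degrees of freedom. Ye and Zhou [17] showed that regression with the Gaussians
$$K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\},\qquad \sigma>0,$$
on a $d$-dimensional submanifold $X\subset\mathbb R^n$ converges with an exponent that involves $d$ and not $n$. Later work made the exponent optimal. In those rates $X$, and hence $n$, is fixed while the sample size $m$ grows. In the motivating applications, such as gene expression data, $n$ is at least comparable to $m$. We ask whether Gaussians still learn at the $d$-dimensional rate in that situation, and at what rate they learn when they do not.

The answer depends on how many derivatives of the embedding are bounded independently of $n$. For $a>0$ put $a'=\lceil a\rceil-1$. The $\mathrm{Lip}(a)$ norm of a map from a domain of $\mathbb R^d$ to a Hilbert space is the sum of the uniform norms of its derivatives of order at most $a'$ and the Hölder $(a-a')$ seminorms of those of order $a'$. We write $B_r$ for the open ball of radius $r$ about $0$ in $\mathbb R^d$, and $B(p,r)$ for balls in $\mathbb R^n$. Each tangent space $T_p$ is identified with $\mathbb R^d$ by an orthonormal basis.

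**Definition 1** Let $k>1$ and $A\ge1$. The class $\mathcal M=\mathcal M(d,k,A)$ consists of the compact $d$-dimensional submanifolds $X$ without boundary, of any $\mathbb R^n$, with $\mathrm{Vol}(X)\le A$ and the following property. For every $p\in X$ there is a map $u_p:B_1\subset T_p\to T_p^\perp$ with $u_p(0)=0$, $Du_p(0)=0$ and $\|u_p\|_{\mathrm{Lip}(k)}\le A$, such that $\varphi_p(v)=p+v+u_p(v)$ satisfies
$$X\cap B(p,1)\subset\varphi_p(B_1)\subset X .$$
For $0<s\le k$ and $f:X\to\mathbb R$ we set $\|f\|_{\mathrm{Lip}(s)}=\sup_p\|f\circ\varphi_p\|_{\mathrm{Lip}(s)}$.

Classes of this kind are standard in manifold estimation [1]. For $k=2$ the conditions amount, up to a dilation, to an upper bound on the volume and a lower bound on the reach.

Throughout the paper $k>1$ and $0<s\le k$. A parameter $t\in(0,\infty]$ measures the ambient dimension: at resolution $h$ it corresponds to $n=h^{-t}$, and $t=\infty$ means that $n$ is unrestricted. Positive constants $c,C,\sigma_0$ may depend on $d,k,s,A$, and on $t$ where it occurs. *They never depend on $n$.* With the convention $0\cdot\infty=0$, define
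$$w(\theta)=\sum_{i\ge0:\ it<\theta}\Big(2(k-1)+\frac{2k}{d}(\theta-it)\Big),\qquad\theta\ge0, \tag{1}$$
where $i$ runs over integers. This function is increasing and left continuous, and $w(0)=0$. Put
$$\theta_0=\max\{\theta:w(\theta)\le s\},\qquad \theta_1=\max\{\theta:\theta+w(\theta)\le2s+\theta_0\},\qquad D=d+\theta_1. \tag{2}$$

Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space of $K_\sigma$ on $\mathbb R^n$. We begin with an approximation theorem, proved in Section 3.

**Theorem 1** *Let $X\in\mathcal M$, $\|f\|_{\mathrm{Lip}(s)}\le A$, $0<\sigma\le\sigma_0$ and $L=\log(1/\sigma)$.*

(a) *If $s<2(k-1)$, there is $g\in\mathcal H_\sigma$ with $\|g-f\|_{C(X)}\le C(\sigma/\sqrt L)^s$ and $\|g\|_\sigma^2\le C\sigma^{-d}$.*

(b) *If $n\le\sigma^{-t}$, there is $g\in\mathcal H_\sigma$ with $\|g-f\|_{C(X)}\le L^C\sigma^s$ and $\|g\|_\sigma^2\le L^C\sigma^{-d-\theta_0}$.*

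Call a probability measure $\rho$ on $X\times[-1,1]$ *admissible* if its regression function $f_\rho(x)=\mathbb E(y|x)$ has a version with $\|f_\rho\|_{\mathrm{Lip}(s)}\le A$. As in [17], nothing is assumed about the marginal $\rho_X$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, let
$$f_{\mathbf z,\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_\sigma^2\Big\},\qquad 
\mathcal E(\sigma,\lambda)=\|\pi f_{\mathbf z,\sigma,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}, \tag{3}$$
where $\pi$ clips values to $[-1,1]$. When the manifold has one derivative more than the function, the ambient dimension costs nothing.

**Theorem 2** *Let $s\le k-1$, $X\in\mathcal M$, and let $\rho$ be admissible. For $m\ge2$, $\sigma=m^{-1/(2s+d)}\sqrt{\log m}$ and $\lambda=1/m$,*
$$\mathbb E\,\mathcal E(\sigma,\lambda)\le C\,m^{-2s/(2s+d)}.$$

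This is the minimax rate on a $d$-dimensional cube [13]. With $k=2$ the theorem covers all the smoothness indices $s\le1$ treated in [17], with a constant controlled by $d$, $s$, the Lipschitz norm, the reach and the volume.

Our main result gives the exact exponent for all $s\le k$. It shows that the condition $s\le k-1$ cannot be relaxed.

**Theorem 3** *Let $t\in(0,\infty]$, let $D$ be given by (2), and put $h=m^{-1/(2s+D)}$ for $m\ge2$.*

(a) *If $n\le h^{-t}$, then for every $X\in\mathcal M$ in $\mathbb R^n$ and every admissible $\rho$,*
$$\mathbb E\,\mathcal E\big(h,h^{2s+d+\theta_0}\big)\le C(\log m)^C\,m^{-2s/(2s+D)}.$$

(b) *Let $t<\infty$, $A\ge A_0(d,k,s)$ and $\zeta>0$. For all large $m$ and every $n\ge h^{-t}$ there are a connected $C^\infty$ manifold $X\in\mathcal M$ in $\mathbb R^n$ and an admissible $\rho$ such that, with probability at least $1/2$,*
$$\inf_{\sigma>0,\ \lambda>0}\mathcal E(\sigma,\lambda)\ge m^{-2s/(2s+D)-\zeta}.$$

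The infimum in (b) is taken after the sample is drawn. The bound therefore applies to the flexible variance scheme of [17], to cross-validation, to marginal likelihood, and even to a choice of $(\sigma,\lambda)$ made with knowledge of $f_\rho$.

At the level of exponents, Theorem 3 says that squared error $h^{2s}$ requires $h^{-\theta_1}$ times the classical sample size $h^{-2s-d}$. This factor is easily computed.

**Corollary 1** *The excess dimension $\theta_1=D-d$ has the following properties.*

1. *$\theta_1=0$ if and only if $s\le k-1$.*
2. *With $j=\lceil s/(k-1)\rceil-1$ we have $\theta_1\le jt$, with equality for small $t$. The factor $h^{-\theta_1}$ is then $n^j$.*
3. *If $k\ge2$, then $\theta_1=\min\{t,\ 2d(s-k+1)_+/(d+2k)\}$.*
4. *For $t=\infty$, and for all large $t$,*
$$\theta_0=\frac{d(s-2k+2)_+}{2k},\qquad\theta_1=\frac{d(2s-2k+2+\theta_0)_+}{d+2k}.$$
5. *As $t$ ranges over $(0,\infty)$, $h^{-t}$ ranges over all positive powers of $m$.*

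For example, take surfaces in $\mathcal M(2,2,A)$ with $n$ unrestricted, and functions with a Lipschitz gradient. The best tuned Gaussian has worst-case rate $m^{-3/5+o(1)}$, while the two-dimensional rate is $m^{-2/3}$. The loss belongs to the algorithm (3): Proposition 3 shows that a localized version attains $m^{-2s/(2s+d)}$ for all $s\le k$ and all $n$.

Let us compare these results with the literature. The rate in [17] is $(\log^2m/m)^{s/(8s+4d)}$ for $s\le1$. Nearly optimal rates for Gaussians were obtained on domains by Eberts and Steinwart [4], and on manifolds, for Gaussian process priors and $s\le2$, by Yang and Dunson [16]. For local polynomial methods see [3].

The closest result is that of Hamm and Steinwart [6]. For the algorithm (3) they prove the rate $m^{-2s/(2s+d)}\log^{n+1}m$ on sets of box dimension $d$, with $\log^{d+1}m$ in place of $\log^{n+1}m$ on a fixed $C^\infty$ manifold. Tang, Wu, Cheng and Dunson [15] and Lei, Shi and Yuan [8] obtain approximation of every order $\sigma^s$, with squared norm $O(\sigma^{-d})$, on a fixed smooth manifold. These results are not stated uniformly in $n$, and Theorem 3 shows that the $d$-dimensional rate cannot hold uniformly over $\mathcal M$ when $s>k-1$. Rates without logarithms for Gaussians on Euclidean domains appear in [9] under further assumptions. Work such as [10] lets the dimension grow with $m$, but there the data themselves are high dimensional.

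Three limitations should be noted. Our upper bounds are for prescribed parameters, not for the joint minimization over $\sigma$ in [17]. Theorem 3 determines the rate only up to a factor $m^{o(1)}$. Finally, the marginals in its lower bound are finitely supported, and we do not claim the same lower bound for densities bounded above and below.

## 2 Ideas and facts about Gaussians on submanifolds

This section explains where $w$ comes from and proves two estimates for the set $\{K_\sigma(\cdot,x):x\in X\}$.

### 2.1 Some ideas from a wrinkled plane

The discussion in this subsection is only motivation. Cut a flat piece of $X$ into cubes of side $r$. On each cube raise a bump of height $r^k$ in a coordinate direction of its own. The $\mathrm{Lip}(k)$ norm stays bounded. A Gaussian with $\sigma\gg r$ sees each bump at relative size $W=r^k/\sigma$.

If only $n$ directions are available, a cube must be identified by several bumps, at the scales $r,\ n^{1/d}r,\ n^{2/d}r,\dots$ below $\sigma$. Their relative sizes multiply. For $n=\sigma^{-t}$ and $r=\sigma^{1+\theta/d}$ the product satisfies $W^2=\sigma^{w(\theta)}$.

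The wrinkles have two effects. First, reproducing a constant to accuracy better than $W^2$ costs squared norm $r^{-d}$. Accuracy $\sigma^s$ therefore forces $\lambda\lesssim\sigma^{2s+d+\theta_0}$. Second, the algorithm fits the noise separately on each cube as soon as $\lambda<r^dW^2$. The smallest such $r$ corresponds to $\theta_1$.

### 2.2 Gaussian spaces and volumes

We use the following standard facts; see [2, 12] for the first three.

**(G1)** For each $p$, the functions $K_\sigma(x,p)\,((x-p)/\sigma)^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H_\sigma$. This holds in any orthonormal coordinates.

**(G2)** If $\sigma^{-2}=\sum_i\sigma_i^{-2}$, pointwise multiplication extends to a contraction $\bigotimes_i\mathcal H_{\sigma_i}\to\mathcal H_\sigma$.

**(G3)** For a subspace $E\subset\mathbb R^n$ we have $\mathcal H_\sigma=\mathcal H_\sigma(E)\otimes\mathcal H_\sigma(E^\perp)$. For functions on $E$ and $\tau\ge\sigma$, $\|g\|_\sigma\le(\tau/\sigma)^{\dim E/2}\|g\|_\tau$.

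**(G4)** Let $\gamma$ be a standard normal vector in $\mathbb R^n$. The map $K_\sigma(\cdot,x)\mapsto e^{\mathrm i\langle\gamma,x\rangle/\sigma}$ extends to an isometry of $\mathcal H_\sigma$ into complex $L^2(\gamma)$, regarded as a real Hilbert space. In particular, derivatives of order $q$ of $g\in\mathcal H_\sigma$ along unit vectors are bounded by $C_q\sigma^{-q}\|g\|_\sigma$.

The next lemma is proved in the Appendix. Its second part is a uniform version of [17, Theorem 1] for the constant function.

**Lemma 1** *Let $X\in\mathcal M$, $0<r,\tau\le1$ and $\alpha=\min\{k-1,1\}$. Every $r$-separated subset of $X$ has at most $Cr^{-d}$ points, and*
$$\Big|(2\pi\tau^2)^{-d/2}\int_XK_\tau(x,p)\,d\mathrm{Vol}(p)-1\Big|\le C\tau^{2\alpha},\qquad x\in X.$$

Fix a real even Schwartz function $\Gamma$ on $\mathbb R^d$ whose Fourier transform equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. Put $\Gamma_\omega(v)=\omega^d\Gamma(\omega v)$.

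### 2.3 Widths of the kernel image

Let $\sigma$ be small, $L=\log(1/\sigma)$ and $\ell=\sigma L$. The right limit $w(\theta+)$ is the sum (1) taken over $it\le\theta$. By (2),
$$w(\theta_0+)\ge s,\qquad\theta_1+w(\theta_1+)\ge2s+\theta_0. \tag{4}$$

**Proposition 1** *Fix $\theta\ge0$. Let $n\le\sigma^{-t}$, $c\sigma\le\tau\le C\sigma$ and $p\in X\in\mathcal M$. There is a subspace $\mathcal V\subset\mathcal H_\tau$ with*
$$\dim\mathcal V\le L^C\sigma^{-\theta},\qquad \mathrm{dist}(K_\tau(\cdot,x),\mathcal V)^2\le L^C\sigma^{w(\theta+)}\quad\text{for }x\in X\cap B(p,\ell).$$
*The constants may depend on $\theta$.*

*Proof* By (G4) it suffices to find such a subspace in $L^2(\gamma)$ and then project it onto $\mathcal H_\tau$. Write $x=\varphi_p(v)$ with $v\in[-\ell,\ell]^d$. Divide this cube into $2^{ad}$ dyadic cubes, and let $Q_a$ be the piecewise Taylor polynomial of $\varphi_p$, of degree less than $k$, at their centres. Then
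$$\varphi_p=Q_0+\sum_{a\ge1}b_a,\qquad b_a=Q_a-Q_{a-1},\qquad|b_a|\le C(2^{-a}\ell)^k .$$
We factor $e^{\mathrm i\langle\gamma,x\rangle/\tau}$ into $e^{\mathrm i\langle\gamma,Q_0(v)\rangle/\tau}$ and $e^{\mathrm i\langle\gamma,\sum b_a(v)\rangle/\tau}$.

The normal variable $\langle\gamma,Q_0(v)-p\rangle/\tau$ has standard deviation at most $CL$. Expand its exponential to order $N=\lceil L^3\rceil$. This replaces the first factor by a polynomial $R(v)$ of degree at most $CL^3$, with coefficients depending on $\gamma$. The error in $L^4(\gamma)$ is at most $(CL/\sqrt N)^N\le2^{-N}$.

Expand the second factor up to order $J-1$, where $2(k-1)J>w(\theta+)$. The error in $L^4(\gamma)$ is at most $C(\ell^k/\sigma)^J$. Both errors are acceptable. It remains to treat the terms
$$R(v)\prod_{l=0}^{j-1}\frac{\langle\gamma,b_{a_l}(v)\rangle}{\tau},\qquad 0\le j<J,\quad a_0\ge\dots\ge a_{j-1}\ge1, \tag{5}$$
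which occur with bounded coefficients. Put $a_j=0$, and call a term *cheap* if $\sigma^{-it}2^{da_i}\le\sigma^{-\theta}$ for some $0\le i\le j$.

Consider a cheap term and such an $i$. The product of the factors with $l<i$ is a homogeneous polynomial of degree $i$ in $\gamma$, and these polynomials form a space of dimension at most $n^i$. The rest of (5) is a polynomial in $v$ of degree at most $CL^3$ on each of $2^{da_i}$ cubes. So, as $v$ varies, the term stays in a space of dimension at most $L^C\sigma^{-\theta}$. This space depends only on $(i,j,a_i,\dots,a_{j-1})$. Since $a_i\le CL$, there are at most $L^C$ such spaces. Let $\mathcal V$ be their sum.

If a term is not cheap, the case $i=j$ shows that $jt>\theta$. Hence every $i$ with $it\le\theta$ satisfies $i<j$ and $2^{-da_i}<\sigma^{\theta-it}$. By Hölder's inequality and summation of geometric series, the $L^2(\gamma)$ norms of all such terms add up to at most
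$$C\prod_{i:\ it\le\theta}\frac{\ell^k}{\sigma}\,\sigma^{(k/d)(\theta-it)}\le L^C\sigma^{w(\theta+)/2}.\qquad\square$$

For Theorem 2 we need an estimate with no logarithmic loss.

**Proposition 2** *There is a constant $C_1$ such that, for $X\in\mathcal M$ and $\omega\ge C_1\sqrt L/\sigma$, some subspace $\mathcal V\subset\mathcal H_\sigma$ satisfies*
$$\dim\mathcal V\le C\omega^d,\qquad\sup_{x\in X}\mathrm{dist}(K_\sigma(\cdot,x),\mathcal V)\le C\omega^{-k}/\sigma .$$

*Proof* By Lemma 1, $X$ is covered by at most $C$ sets $\varphi_p(B_{1/2})$, so we treat one of them. Let $\Psi(v)=K_\sigma(\cdot,\varphi_p(v))$ on $B_1$ and $\Psi=0$ on the rest of $(-\pi,\pi]^d$, and extend $\Psi$ periodically. Then $\Gamma_\omega*\Psi$ is a trigonometric polynomial with coefficients in $\mathcal H_\sigma$. Its values span a space of dimension at most $C\omega^d$. We bound $\Gamma_\omega*\Psi-\Psi$ at a point $v_0\in B_{1/2}$, working in $L^2(\gamma)$.

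Write $\varphi_p(v_0+v)=\varphi_p(v_0)+Mv+N(v)+O(|v|^k)$, where $M$ is linear and $N$ collects the Taylor terms of degree at least two, if there are any. With $J=\lceil k\rceil$ put
$$\Theta(v)=e^{\mathrm i\langle\gamma,\varphi_p(v_0)+Mv\rangle/\sigma}\sum_{j<J}\frac{(\mathrm i\langle\gamma,N(v)\rangle/\sigma)^j}{j!}.$$
The norm of $\Psi(v_0+v)-\Theta(v)$ is at most $C|v|^k/\sigma+C(|v|^2/\sigma)^J$ for $|v|\le1/2$, and at most $C(|v|^k/\sigma)^J$ otherwise. Since $\omega\ge1/\sigma$ and $\Gamma$ decays rapidly, the integral of this norm against $|\Gamma_\omega|$ is at most $C\omega^{-k}/\sigma$.

For fixed $\gamma$, the function $\Theta$ is a polynomial times a plane wave of frequency $M^T\gamma/\sigma$. Hence $\int\Gamma_\omega\Theta=\Theta(0)=\Psi(v_0)$ whenever $|M^T\gamma|<\sigma\omega/2$. The vector $M^T\gamma$ has $d$ coordinates, so this condition fails with probability at most $Ce^{-c\sigma^2\omega^2}$. Also $\int|\Gamma_\omega|\,\|\Theta\|_{L^4(\gamma)}\le C$. Hölder's inequality gives
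$$\Big\|\int\Gamma_\omega\Theta-\Psi(v_0)\Big\|\le Ce^{-c\sigma^2\omega^2/4}.$$
For large $C_1$, the number $e^{-c\sigma^2\omega^2/8}$ is bounded both by $\sigma^k$ and by $C(\sigma\omega)^{-k}$. The right side is thus at most $C\omega^{-k}$. $\square$

## 3 Approximation with control of the ambient dimension

The following observation turns widths into approximation. Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal V\subset\mathcal H_\tau$, and put $u=\sum_ie_i^2$. The reproducing property and (G2) give
$$1-u(x)=\mathrm{dist}(K_\tau(\cdot,x),\mathcal V)^2,\qquad\|u\|^2_{\tau/\sqrt2}\le\dim\mathcal V. \tag{6}$$
Multiplication by $u$ lets us decrease a variance without paying the factor, exponential in $n$, that (G3) would give.

*Proof of Theorem 1* Choose an integer $J$ with $2\alpha J>s$. Put $\tau=\sqrt{J+1}\,\sigma$ and $\tau_j=\tau/\sqrt{j+1/3}$, so that
$$\sigma^{-2}=2(\sqrt3\tau)^{-2}+\tau_J^{-2}. \tag{7}$$

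*Step 1: A partition of unity.* Approximate the integral of Lemma 1, for the variances $\tau$ and $\sqrt{3J}\tau$, by one fine Riemann sum. This gives finitely many points $p\in X$ and weights $\mu_p>0$ such that $S=\sum_p\mu_pK_\tau(\cdot,p)$ satisfies, on $X$,
$$|S-1|\le C\sigma^{2\alpha},\qquad\sum_p\mu_pK_{\sqrt{3J}\tau}(\cdot,p)\le C,\qquad\sum_p\mu_p\le C\sigma^{-d}. \tag{8}$$
Let $\chi_p=K_{\sqrt3\tau}(\cdot,p)$. Then $S=\sum\mu_p\chi_p^3$, and on $X$
$$f=\sum_p\mu_p\,\chi_p\cdot(\chi_pf)\cdot(\chi_p/S). \tag{9}$$
We approximate the last two factors on $X_p=X\cap B(p,\ell)$.

*Step 2: The factor $\chi_pf$.* Let $F$ be $f\circ\varphi_p$ times a fixed smooth cutoff that equals $1$ on $B_{1/2}$ and is supported in $B_1$. Put $G=\Gamma_\omega*F$ with $\omega=c_1\sqrt L/\sigma$, and $s'=\min\{s,1\}$. The vanishing moments of $\Gamma$ give $\|G-F\|_\infty\le C\omega^{-s}$. We also have $\|\nabla G\|_\infty\le C\omega^{1-s'}$, so Bernstein's inequality yields $|D^\beta G(0)|\le C\omega^{|\beta|-s'}$ for all $\beta\ne0$.

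Define $F_p(x)=\chi_p(x)G(P_p(x-p))$, where $P_p$ is the orthogonal projection onto $T_p$. Then $|F_p-\chi_pf|\le C\omega^{-s}$ on $X_p$. By (G1),
$$\|F_p\|^2_{\sqrt3\tau}=\sum_\beta\frac{(3\tau^2)^{|\beta|}|D^\beta G(0)|^2}{\beta!}\le C+C\omega^{-2s'}e^{3d\tau^2\omega^2}\le C,$$
provided that $3d(J+1)c_1^2\le s'$.

*Step 3: The factor $\chi_p/S$.* On $X$ we have $1/S=\sum_{j<J}(1-S)^j+O(\sigma^{2\alpha J})$. It is therefore enough to approximate $\chi_pS^j$ for each $j<J$. Completing the square gives
$$\chi_pS^j=\sum_{p_1,\dots,p_j}\mu_{p_1}\cdots\mu_{p_j}\,Z\,K_{\tau_j}(\cdot,\bar p),\qquad0<Z\le\prod_{i=1}^jK_{\sqrt{3J}\tau}(p,p_i), \tag{10}$$
where $Z$ depends on the tuple and $\bar p$ is a convex combination of $p,p_1,\dots,p_j$. By (8) the coefficients in (10) add up to at most $C$. In particular $\|\chi_pS^j\|_{\tau_j}\le C$.

For part (b), apply Proposition 1 with $\theta=\theta_0$ and variance $\tau\sqrt{2/(J-j)}$, and take $u$ from (6). By (4) and (G2), the function $u\chi_pS^j$ is within $L^C\sigma^s$ of $\chi_pS^j$ on $X_p$. Its squared norm in $\mathcal H_{\tau_J}$ is at most $L^C\sigma^{-\theta_0}$.

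For part (a), discard the terms of (10) in which some $p_i$ lies outside $X_p$. Their total weight is at most $\sigma^{-C}e^{-cL^2}$. Let $E$ be the span of the Taylor coefficients of $\varphi_p-p$ at $0$ of order less than $k$. Then $\dim E\le C$. All points of $X_p$, and hence the remaining $\bar p$, lie within $C\ell^k$ of $p+E$. Replace each $K_{\tau_j}(x,\bar p)$ by
$$K_{\tau_j}(P_Ex,P_E\bar p)\,K_{\tau_J}(P_{E^\perp}x,P_{E^\perp}\bar p).$$
By (G3) this function has norm at most $C$ in $\mathcal H_{\tau_J}$. The error on $X_p$ is at most $C\ell^{2k}/\sigma^2$, which is at most $C(\sigma/\sqrt L)^s$ because $s<2(k-1)$.

In both cases we obtain $G_p\in\mathcal H_{\tau_J}$ that approximates $\chi_p/S$ on $X_p$ with the accuracy claimed in the theorem. Its squared norm is at most $C$ in case (a), and at most $L^C\sigma^{-\theta_0}$ in case (b).

*Step 4: Summation.* Put $g=\sum_p\mu_p\chi_pF_pG_p$ and compare it with (9) at $x\in X$. The terms with $|x-p|\ge\ell$ contribute at most $\sigma^{-C}e^{-cL^2}$. The others are controlled by Steps 2 and 3 and the bound $\sum\mu_p\chi_p\le C$. This proves the error estimates. By (7), (G2) and (8),
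$$\|g\|_\sigma^2\le\sum_{p,p'}\mu_p\mu_{p'}K_{\sqrt3\tau}(p,p')\,|\langle F_p,F_{p'}\rangle|\,|\langle G_p,G_{p'}\rangle|\le C\sigma^{-d}\max_p\|G_p\|_{\tau_J}^2.\qquad\square$$

## 4 Learning rates from approximation and widths

Widths of the kernel image are a known way to control kernel regression uniformly over marginals; see [14]. We use the inequality below. Its proof, given in the Appendix, adapts the leave-one-out argument of Forster and Warmuth [5] and of Mourtada, Vaškevičius and Zhivotovskiy [11].

**Lemma 2** *Let $\rho$ be a probability measure on $X\times[-1,1]$. Let $f_{\mathbf z}$ be defined as in (3), with a bounded measurable positive semidefinite kernel $K$ in place of $K_\sigma$. For every $g\in\mathcal H_K$ and every finite dimensional subspace $\mathcal V\subset\mathcal H_K$,*
$$\mathbb E\|\pi f_{\mathbf z}-f_\rho\|^2_{L^2_{\rho_X}}\le4\|g-f_\rho\|^2_{L^2_{\rho_X}}+4\lambda\|g\|_K^2+\frac{8\dim\mathcal V}{m}+\frac{8}{m\lambda}\sup_{x\in X}\mathrm{dist}(K(\cdot,x),\mathcal V)^2 .$$

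Since the error never exceeds $4$, we may assume below that $m$ is large.

*Proof of Theorem 2* Put $h=m^{-1/(2s+d)}$, so that $\sigma/\sqrt L\asymp h$. Take $g$ from Theorem 1(a), and $\mathcal V$ from Proposition 2 with $\omega=C/h$. Lemma 2 gives the bound
$$C\big(h^{2s}+\sigma^{-d}/m+h^{-d}/m+h^{2k}/\sigma^2\big).$$
Each term is at most $Ch^{2s}$, since $\sigma\ge h$ and $k-1\ge s$. $\square$

*Proof of Theorem 3(a)* Let $\sigma=h$ and take $g$ from Theorem 1(b). The first two terms in Lemma 2 are at most $L^Ch^{2s}$. Cover $X$ by at most $Ch^{-d}$ balls $B(p,\ell)$, and let $\mathcal V$ be the sum of the spaces given by Proposition 1 with $\theta=\theta_1$. By (4), the last two terms are at most
$$\frac{L^C}{m}\big(h^{-d-\theta_1}+h^{w(\theta_1+)-2s-d-\theta_0}\big)\le\frac{2L^Ch^{-D}}m=2L^Ch^{2s}.\qquad\square$$

*Proof of Corollary 1* On $(0,t]$ we have $w(\theta)=2(k-1)+2k\theta/d$, and $w$ is no smaller than this expression beyond $t$. This gives items 1 and 4.

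If $\theta>jt$, then $w(\theta)>2(j+1)(k-1)\ge2s$. Hence $\theta_0\le jt$, and then $\theta_1\le jt$. Also $jt+w(jt)=2j(k-1)+O(t)<2s$ for small $t$. This proves item 2. If $k\ge2$, then $s\le2(k-1)$, so $\theta_0=0$ and $j\le1$. Item 3 follows.

Both $\theta_0$ and $\theta_1$ are nondecreasing in $t$, and $\theta_0\le\theta_1$. Multiplying $\theta$ and $t$ by the same factor below one does not increase $w$. It follows that $\theta_0/t$ and $\theta_1/t$ are nonincreasing. So $\theta_1$ is continuous and bounded in $t$. Since $h^{-t}=m^{t/(2s+D)}$, item 5 follows. $\square$

For comparison we record that the $d$-dimensional rate remains attainable. The estimator is a localized kernel method of the type studied in [7].

**Proposition 3** *For every $s\le k$ there is an estimator, depending only on $s$, $d$ and the sample, whose expected squared error is at most $Cm^{-2s/(2s+d)}$ for all $X\in\mathcal M$ and all admissible $\rho$.*

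*Proof* Put $h=m^{-1/(2s+d)}$. Choose a maximal $h$-separated subset of the first $\lfloor m/2\rfloor$ inputs, and call its at most $Ch^{-d}$ points centres. Assign each $x\in X$ to the cell of its nearest centre if that centre is within $2h$. The manifold is covered by $Ch^{-d}$ sets of diameter at most $h$, and each of them that contains one of these inputs is fully assigned. So the expected unassigned mass is at most $Ch^{-d}/m$.

Let $K(x,x')=K_1(x,x')$ if $x$ and $x'$ share a cell, and $K(x,x')=0$ otherwise. Use the clipped estimator with this kernel and $\lambda=1/m$ on the remaining data.

On the cell of $p$ take $g(x)=K_1(x,p)Q(P_p(x-p))$, where $Q$ is the Taylor polynomial at $0$, of degree less than $s$, of $f_\rho(\varphi_p(v))/K_1(\varphi_p(v),p)$. The error on the cell is at most $Ch^s$, and (G1) gives $\|g\|_K^2\le Ch^{-d}$. The map $v\mapsto K_1(\cdot,\varphi_p(v))$ has bounded $\mathrm{Lip}(k)$ norm. Its Taylor coefficients, over all cells, span a space $\mathcal V$ of dimension at most $Ch^{-d}$ that lies within $Ch^k$ of every $K(\cdot,x)$. Lemma 2 completes the proof. $\square$

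## 5 Learning ability of an optimally tuned Gaussian

We now prove Theorem 3(b). The manifold comes from the following lemma, proved in the Appendix.

**Lemma 3** *There are $A_0,c_0>0$, depending only on $d,k,s$, with the following property. Let $U:\mathbb R^d\to\mathbb R^{n-d-1}$ and $F:\mathbb R^d\to\mathbb R$ be $C^\infty$ and supported in $B_{10}$, with $\|U\|_{\mathrm{Lip}(k)}\le c_0$ and $\|F\|_{\mathrm{Lip}(s)}\le1$. Then the graph of $U$ over $B_{10}$ lies in a connected $C^\infty$ manifold $X\in\mathcal M(d,k,A_0)$ in $\mathbb R^n$. The function equal to $F(v)$ on this graph and to $0$ elsewhere on $X$ has $\mathrm{Lip}(s)$ norm at most $A_0$.*

*Proof of Theorem 3(b)* Fix $0<\eta<\min\{t,1\}/(20d)$, and put
$$T=h^{-\eta},\qquad\varepsilon=h^s,\qquad\vartheta=h^{-t/d}>T^5 .$$
In this proof constants may depend on $\eta$, and $m$ is large. We show that, with probability at least $1/2$,
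$$\mathcal E(\sigma,\lambda)\ge c\,\varepsilon^2T^{-17d}\qquad\text{for all }\sigma,\lambda>0. \tag{11}$$
This suffices because $\eta$ is arbitrarily small. Let $J_0=\lceil(2s+D)/t\rceil$ and $B=3+2kJ_0/d$. Fix an integer $q$, independent of $m$, with $T^{q-J_0}\ge m^{B+1}$.

*Step 1: Trees of wrinkles.* Choose $3q$ distinct points $b_{\iota,l}\in B_{1/4}$ on the first coordinate axis, indexed by $\iota\in\{-1,0,1\}$ and $1\le l\le q$. Choose a small $\delta>0$ such that the closed $\delta$-balls about them are disjoint. Let $\psi\in C^\infty$ be supported in $B_{1/2}$ and equal to $\iota c_\psi$ on the ball about $b_{\iota,l}$. Here $c_\psi>0$, and we may scale $\psi$ to be as small as we wish. Let $r_*>0$ be a small constant.

Given $m^{-1/d}\le r<r_*$, let $r_0,\dots,r_{J-1}$ be those numbers $r_i=\vartheta^ir$ that are less than $r_*$. Then $J\le J_0$. Put
$$r_J=r_*,\qquad H_i=c_\psi r_i^k,\qquad Z_i=r_i\mathbb Z^d\cap B_{\delta r_{i+1}/4}.$$
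For each $i<J$ and $z\in Z_i$ take a new coordinate vector $e_{i,z}\perp\mathbb R^d$. The *$r$-tree* is the set of sums $\mathcal A_0+\dots+\mathcal A_{J-1}$, where
$$\mathcal A_i=\{z+r_ib_{\iota,l}+\iota H_ie_{i,z}:\ z\in Z_i,\ \iota\in\{-1,0,1\},\ 1\le l\le q\}.$$
A point of the tree is *marked* if all its summands have $(\iota,l)=(1,1)$.

Consider the components in $\mathbb R^d$. Distinct elements of $\mathcal A_i$ are at least $2\delta r_i$ apart, while the levels below $i$ contribute at most $\delta r_i/3$ in total, because $\vartheta\to\infty$. So distinct sums are distinct points. The numbers of points and of marked points are both of order $r^{-d}$.

The tree lies on the graph of
$$\sum_{i<J}\ \sum_{v'}\ \sum_{z\in Z_i}r_i^k\,\psi\Big(\frac{v-v'-z}{r_i}\Big)e_{i,z},$$
where $v'$ runs over the $\mathbb R^d$ components of $\mathcal A_{i+1}+\dots+\mathcal A_{J-1}$. This map is supported in $B_{r_*}$. For fixed $i$ its terms have disjoint supports, so its $\mathrm{Lip}(k)$ norm is at most $CJ_0\|\psi\|_{\mathrm{Lip}(k)}$.

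*Step 2: The distribution.* Let $\mathcal R$ be the set of integer powers of $T$ in $[h^{D/d},hT^5]$, and $\mathcal U$ the set of those in $[\varepsilon^2,1]$. Both sets have bounded size. The support of $\rho_X$ consists of the following parts.

- One $m^{-1/d}$-tree in which only the marked points carry mass. Each has mass of order $1/m$, and $y$ is a uniform random sign.
- For each $r\in\mathcal R$, a *noisy* $r$-tree. Each point has mass of order $r^d$. The output is a uniform random sign at marked points and $0$ at the others.
- For each $r\in\mathcal R$ and $\mu\in\mathcal U$, a *constant* $r$-tree. Each point has mass of order $\mu r^d$, and the output is a small constant $y_0>0$.
- A *row* of $q+1$ collinear points of $\mathbb R^d$ with spacing $h$. The outputs alternate between $c\varepsilon$ and $-c\varepsilon$.

The trees receive total mass at most $1/2$, and the rest is spread evenly over the row. Different trees use different vectors $e_{i,z}$. For small $\delta$, the total number of coordinates is at most $\vartheta^d\le n$.

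Take three unit balls in $B_{9}$ at mutual distance at least $2$. Translate the constant trees into the first ball and the other trees into the second, with centres at least $4r_*$ apart. Put the row at the centre of the third ball. Let $F$ be the sum of $y_0$ times a cutoff equal to $1$ on the first ball and a translate of $c\,h^s\psi_1(v/h)$, where $\psi_1$ is a fixed smooth compactly supported function alternating along the rescaled row. For small $\psi$, $y_0$ and $c$ we have $|F|\le1/2$, and Lemma 3 gives $X\in\mathcal M$ on which $\rho$ is admissible.

Write $\hat\mu_x$ for the empirical mass of a support point $x$, and $\bar y_x$ for its mean output, with $\bar y_x=0$ if $x$ is not sampled. With probability at least $1/2$, the following statements hold together.

(E1) At least $cm$ points of the first tree are sampled exactly once.

(E2) In each noisy $r$-tree, $\hat\mu_x\asymp r^d$ at every point, and $|\bar y_x|\ge c(mr^d)^{-1/2}$ at no fewer than half of the marked points.

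(E3) Each constant tree has total empirical mass at most $C\mu$.

Indeed, the count in (E1) has mean of order $m$, and the bounded differences inequality applies. In (E2) we have $mr^d\ge\varepsilon^{-2}$, so Chernoff's bound gives the first claim. Given the inputs, the $\bar y_x$ at marked points are independent averages of order $mr^d$ signs. The central limit theorem and Chebyshev's inequality then give the second claim. Thus (E1) and (E2) have probability tending to one. By Markov's inequality, (E3) has probability at least $3/4$ for large $C$.

Fix such a sample and any $\sigma,\lambda>0$. The rest of the proof is deterministic. The solution $g=f_{\mathbf z,\sigma,\lambda}$ satisfies
$$g=\sum_xa_xK_\sigma(\cdot,x),\qquad\lambda a_x=\hat\mu_x(\bar y_x-g(x)),\qquad\|g\|_\sigma^2\le\frac1\lambda,\qquad\sum_x|a_x|\le\frac1\lambda. \tag{12}$$
The two inequalities follow by comparison with $f=0$ in (3). Since $|f_\rho|\le1/2$, we also have $|\pi g-f_\rho|\ge\min\{|g-f_\rho|,1/2\}$. Within a given tree we write $\xi_i=H_i^2/\sigma^2$.

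*Step 3: Very small $\lambda$ and large $\sigma$.* Let $x$ be a marked point of the first tree. For $\iota\in\{\pm1\}^J$, let $x^\iota$ be obtained from $x$ by multiplying its $J$ nonzero normal coordinates by the signs $\iota_i$. Put $u=\sum_\iota(\prod_i\iota_i)K_\sigma(\cdot,x^\iota)$. This function is odd in each of those coordinates, so it vanishes at every other support point. Moreover
$$u(x)=\kappa:=\prod_{i<J}(1-e^{-2\xi_i}),\qquad\|u\|_\sigma^2=2^J\kappa .$$
Thus $\kappa|a_x|=|\langle g,u\rangle_\sigma|\le(2^J\kappa/\lambda)^{1/2}$. If $x$ is sampled, (12) gives $|\bar y_x-g(x)|\le m(2^J\lambda/\kappa)^{1/2}$.

If this bound is at most $1/2$, then $|g|\ge1/2$ at the points in (E1), and $\mathcal E(\sigma,\lambda)\ge c$. Since $H_i\ge c_\psi m^{-k/d}$, we may therefore assume that
$$\lambda\ge m^{-B}\min\{1,\sigma^{-2J_0}\}.$$

Suppose next that $\sigma>hT$. By (G4), the $q$th difference of $g$ along the row is at most
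$$C(h/\sigma)^q\lambda^{-1/2}\le CT^{J_0-q}m^{B/2}\le C/m$$
in absolute value. That of $f_\rho$ has absolute value $2^qc\varepsilon$. Hence $|g-f_\rho|\ge c\varepsilon$ at some point of the row, and $\mathcal E(\sigma,\lambda)\ge c\varepsilon^2$. From now on we assume
$$\sigma\le hT,\qquad\lambda\ge m^{-B}. \tag{13}$$

*Step 4: A local identity.* Call $r\in\mathcal R$ *regular* if none of its scales $r_i$ lies in $[\sigma/T,\sigma T]$. Take a noisy or constant tree with regular $r$. Let $j$ be the number of scales $r_i$ below $\sigma$, and put
$$W=\prod_{i<j}\frac{r_i^k}{\sigma}\le1,\qquad\text{so that}\qquad\prod_{i<j}\xi_i\asymp W^2 .$$
Fix the summands at the levels $i\ge j$, and the centres $z_i$ at the levels $i<j$. The resulting $(3q)^j$ points form a *group* $\mathcal G$, and the groups partition the tree. Let $o$ be the sum of the fixed summands and centres. Put $e_i=e_{i,z_i}$ and
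$$o_\iota=o+\sum_{i<j}\iota_iH_ie_i,\qquad\iota\in\{-1,0,1\}^j .$$

The points of $\mathcal G$ with a given $\iota$ lie on a line through $o_\iota$, within $C\sigma/T$ of it. At each level use the Lagrange weights that recover the value at $0$ of a polynomial of degree less than $q$ from the nodes $b_{\iota_i,l}$. The product weights are bounded, add up to one, and are exact for polynomials of degree less than $q$ on the line. By (G4), (12) and (13), they reproduce $g(o_\iota)$ from values on $\mathcal G$ with error at most $CT^{-q}\lambda^{-1/2}\le C/m$.

Consider the functional $\nu(f)=\sum_\iota\prod_{i<j}\omega_i(\iota_i)\,f(o_\iota)$ with one of two choices of weights:
$$\text{odd: }\ \omega_i(\iota)=\iota;\qquad\qquad\text{even: }\ \omega_i(\pm1)=e^{\xi_i/2},\quad\omega_i(0)=-2 .$$
For a support point $x$ put $x_{(i)}=\langle x,e_i\rangle/H_i\in\{-1,0,1\}$. Since $\langle o,e_i\rangle=0$,
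$$\nu(K_\sigma(\cdot,x))=K_\sigma(o,x)\prod_{i<j}\begin{cases}2e^{-\xi_i/2}\sinh(\xi_ix_{(i)})&\text{(odd)},\\ 2\cosh(\xi_ix_{(i)})-2&\text{(even)}.\end{cases} \tag{14}$$

This vanishes unless all $x_{(i)}$ are nonzero. A point $x\notin\mathcal G$ with that property either differs from $\mathcal G$ in a summand of level at least $j$, or lies outside the tree, which is possible only if $j=0$. In both cases $|x-o|\ge c\sigma T$. By (12) and (13), these points contribute at most $Cm^Be^{-cT^2}\le C/m$ to $\nu(g)$. For $x\in\mathcal G$ we have $K_\sigma(o,x)\asymp1$.

Let $\Delta=\max_{\mathcal G}|g-f_\rho|$, and let $\bar f\in\{0,y_0\}$ be the value of $f_\rho$ on the tree. Evaluate $\nu(g)$ once by the Lagrange weights and once by (12). This gives
$$\Big|\bar f\,\nu(1)-\frac1\lambda\sum_{x\in\mathcal G}\hat\mu_x(\bar y_x-g(x))\,\nu(K_\sigma(\cdot,x))\Big|\le C\Delta+\frac Cm. \tag{15}$$

We now choose the scale. Since $\vartheta>T^5$, at least one of $r$ and $T^3r$ is regular whenever both belong to $\mathcal R$. So for each $\theta\in\{\theta_0,\theta_1\}$ there is a regular $r$ with
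$$Th^{1+\theta/d}\le r\le T^5h^{1+\theta/d},\qquad\text{and then}\qquad W^2\ge h^{w(\theta)}. \tag{16}$$
To see the last inequality, note that $r_i<\sigma\le hT$ implies both $it<\theta$ and $r_i^k/\sigma\ge h^{k-1+(k/d)(\theta-it)}$.

*Step 5: Large $\lambda$ gives a large bias.* Suppose that $\lambda\ge T^{5d+1}h^{2s+d+\theta_0}$. Choose $r$ by (16) with $\theta=\theta_0$. Then $W^2\ge\varepsilon$ and $\lambda\ge T\varepsilon^2r^d$. Choose $\mu\in\mathcal U$ with $\varepsilon^2\le\mu W^4\le T\varepsilon^2$, and use the even functional on the corresponding constant tree.

By (E3), at least half of the groups have empirical mass at most $C\mu r^d$. For these groups,
$$\nu(1)=\prod_{i<j}2(e^{\xi_i/2}-1)\ge cW^2,\qquad|\nu(K_\sigma(\cdot,x))|\le CW^4 .$$
Hence (15) gives
$$cW^2\le C\Delta\Big(1+\frac{\mu r^dW^4}{\lambda}\Big)+\frac Cm\le C\Delta+\frac Cm .$$
As $W^2\ge\varepsilon\ge m^{-1/2}$, we get $\Delta\ge cW^2$. There are at least $cr^{-d}$ such groups, so $\mathcal E(\sigma,\lambda)\ge c\mu W^4\ge c\varepsilon^2$.

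*Step 6: Small $\lambda$ fits the noise.* Suppose that $\lambda<T^{5d+1}h^{2s+d+\theta_0}$. Choose $r$ by (16) with $\theta=\theta_1$. By (2),
$$\Lambda:=\frac{r^dW^2}{\lambda}\ge\frac{h^{d+\theta_1+w(\theta_1)}}{\lambda}\ge T^{-5d-1},\qquad\frac1{mr^d}\ge\varepsilon^2T^{-5d}.$$
Use the odd functional on the noisy $r$-tree. Each group contains at most one marked point. By (E2), at least $cr^{-d}$ groups contain a marked point $x^*$ with $|\bar y_{x^*}|\ge c(mr^d)^{-1/2}$.

In such a group, $\bar y_x=0$ for $x\ne x^*$. By (14), $\nu(K_\sigma(\cdot,x^*))\ge cW^2$, and $|\nu(K_\sigma(\cdot,x))|\le CW^2$ for all $x\in\mathcal G$. Hence (15) gives
$$c\Lambda|\bar y_{x^*}|\le C\Delta(1+\Lambda)+C/m .$$
Divide by $1+\Lambda$. The term $C/m$ is negligible by the choice of $\eta$, and we obtain $\Delta\ge c\,\varepsilon\,T^{-5d/2}T^{-5d-1}$. Summing over the groups yields
$$\mathcal E(\sigma,\lambda)\ge c\,\varepsilon^2T^{-15d-2}.$$
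This proves (11) in every case, and with it Theorem 3(b). $\square$

## Appendix

It remains to prove the three lemmas.

*Proof of Lemma 1* The map $\varphi_p$ is Lipschitz with constant $C$ and has Jacobian at least one. Hence $\mathrm{Vol}(X\cap B(p,r/2))\ge cr^d$, and the first claim follows from $\mathrm{Vol}(X)\le A$.

For the second claim, the part of $X$ outside $\varphi_x(B_1)$ contributes at most $C\tau^{-d}e^{-1/(2\tau^2)}$. On $B_1$ we have $|Du_x(v)|\le C|v|^\alpha$ and $|u_x(v)|\le C|v|^{1+\alpha}$. Since $u_x$ takes normal values, the Jacobian of $\varphi_x$ is $1+O(|v|^{2\alpha})$, and
$$K_\tau(x,\varphi_x(v))=e^{-|v|^2/(2\tau^2)}\big(1+O(|v|^{2+2\alpha}/\tau^2)\big).$$
Integration over $B_1$ gives the result. $\square$

*Proof of Lemma 2* Draw $m+1$ points. Let $\mathbf K$ be their Gram matrix, $H=\mathbf K(\mathbf K+m\lambda I)^{-1}$, $\mathbf f=(f_\rho(x_i))_i$ and $\epsilon_i=y_i-f_\rho(x_i)$. Let $f^{(i)}$ be the estimator computed without the $i$th point. The leave-one-out formula for ridge regression reads
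$$(1-H_{ii})\big(f^{(i)}(x_i)-f_\rho(x_i)\big)=((H-I)\mathbf f)_i+\sum_{l\ne i}H_{il}\epsilon_l .$$

Condition on the inputs. If $H_{ii}\le1/2$, the expected squared clipped error at $x_i$ is at most $4((H-I)\mathbf f)_i^2+4H_{ii}$, because $(H^2)_{ii}\le H_{ii}$. Otherwise it is at most $4\le8H_{ii}$. The sum over $i$ is therefore at most $4|(I-H)\mathbf f|^2+8\operatorname{tr}H$.

The vector $H\mathbf f$ is the ridge fit to the noiseless values, so
$$|(I-H)\mathbf f|^2\le\sum_i(g(x_i)-f_\rho(x_i))^2+m\lambda\|g\|_K^2 .$$
Projection onto $\mathcal V$ and $\mathcal V^\perp$ writes $\mathbf K$ as a sum of two positive semidefinite matrices. The first has rank at most $\dim\mathcal V$. The second has trace $\sum_i\mathrm{dist}(K(\cdot,x_i),\mathcal V)^2$. By Weyl's inequalities,
$$\operatorname{tr}H\le\dim\mathcal V+\frac1{m\lambda}\sum_i\mathrm{dist}(K(\cdot,x_i),\mathcal V)^2 .$$
Take expectations, divide by $m+1$, and use exchangeability. $\square$

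*Proof of Lemma 3* Take a closed connected $C^\infty$ hypersurface of $\mathbb R^{d+1}$ that has a flat piece. After a large dilation we obtain $X_0\in\mathcal M(d,k,A_1)$, for some $A_1=A_1(d,k)$, whose charts $\varphi_p(B_1)$ lie in $B(p,2)$. We may assume that $X_0$ coincides with $\mathbb R^d\times\{0\}$ within distance $40$ of the origin. Replace the disc $B_{10}$ by $\{(v,0,U(v)):v\in B_{10}\}$, and call the result $X$.

The charts at points with $|p|>20$ are unchanged, and the function vanishes on them. Let $|p|\le20$. If $c_0$ is small, the map $v\mapsto P_p((v,0,U(v))-p)$ has derivative within $1/2$ of a fixed isometry $\mathbb R^d\to T_p$. It is therefore a diffeomorphism. By the inverse function theorem, its inverse has bounded $\mathrm{Lip}(k)$ norm on $B_1$.

Composing this inverse with $v\mapsto(v,0,U(v))$ gives $\varphi_p$. Composing it with $F$ gives the function in this chart. Since $k>1$ and $s\le k$, the chain rule bounds the required norms. These estimates involve only Euclidean norms of derivatives, so they do not depend on $n$. $\square$
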